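\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\title{A contraction proof of Lagrangian duality and of the convergence of the augmented Lagrangian method for uniformly convex stochastic LQ problems with surjective terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic linear quadratic (LQ) control problem with bounded random coefficients, in which the terminal state must satisfy a linear equation almost surely. For a uniformly convex cost and a surjective constraint mapping, H.~Zhang and X.~Zhang proved a strong duality theorem and the strong convergence of the augmented Lagrangian method (ALM). Both theorems are derived here, under the same assumptions, from one fact: the multiplier update of the ALM is a strict contraction. Its fixed point supplies the optimal control and the Lagrange multiplier, so that neither needs a separate existence proof. The argument also gives uniqueness of the multiplier and, for the step sizes of the original theorem, a geometric rate. In a supplement, the convergence of the controls and the absence of a duality gap are proved with surjectivity weakened to feasibility.
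\end{abstract}

\noindent\textbf{Key words:} stochastic LQ problem, terminal state constraint, strong duality, augmented Lagrangian method, contraction mapping.

\section{Introduction}\label{sec1}

Fix a horizon $T>0$ and positive integers $m,n,\ell$. We work on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$ carrying a real Brownian motion $W(\cdot)$, whose augmented natural filtration is $\mathbb{F}=\{\mathcal{F}_t\}_{0\le t\le T}$. An initial point $x\in\R^n$ and a square integrable, progressively measurable control $u(\cdot)$ with values in $\R^m$ determine the state $X^{x,u}(\cdot)$ through
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\mathrm{d}X(t)=\big(A(t)X(t)+B(t)u(t)\big)\mathrm{d}t+\big(C(t)X(t)+D(t)u(t)\big)\mathrm{d}W(t),\quad t\in[0,T],\\
&X(0)=x.
\end{aligned}
\right.
\end{equation}
The cost of the control is
\begin{equation}\label{cost}
J(u)=\frac12\E\bigg[\int_0^T\Big(\langle QX^{x,u},X^{x,u}\rangle+\langle Ru,u\rangle\Big)\mathrm{d}t+\langle GX^{x,u}(T),X^{x,u}(T)\rangle\bigg].
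\end{equation}
Given a random $\ell\times n$ matrix $M$ and a random vector $b$, the constrained stochastic LQ problem reads
\begin{equation*}
\text{minimize } J(u)\quad\text{subject to}\quad MX^{x,u}(T)-b=0,\quad a.s. \tag{CSLQ}
\end{equation*}

The unconstrained theory goes back to Wonham \cite{Wonham} and, for random coefficients, to Bismut \cite{Bismut}. Sun, Xiong and Yong \cite{SXY} treated random indefinite weights by viewing the cost as a uniformly convex quadratic functional on the Hilbert space of controls. Bi, Sun and Xiong \cite{BSX} solved a problem with deterministic coefficients and a prescribed terminal state.

Problem (CSLQ) was studied by Zhang and Zhang \cite{ZZ} for bounded coefficients, a uniformly convex cost and a surjective mapping $u\mapsto MX^{x,u}(T)$. These are conditions (A1)--(A4) below. Their two main results are strong duality with attainment of the dual value \cite[Theorem 3.1]{ZZ} and strong convergence of the ALM \cite[Theorem 4.1]{ZZ}. The proof has four stages. An optimal control is obtained from convex optimization. A multiplier is found by separating two convex sets. The saddle points of the ordinary and the augmented Lagrangian are identified, and are characterized by a backward stochastic differential equation. Finally, an energy estimate compares the iterates with a saddle point.

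The ALM is due to Hestenes \cite{Hestenes} and Powell \cite{Powell}. As pointed out in \cite{ZZ}, one can also apply to (CSLQ) the abstract analysis of this method for quadratic programs, given by Fortin and Glowinski \cite[Chapter 1]{FG}. This is the shortest earlier route known to us. It avoids backward equations, but it still has two parts: the existence of a saddle point, which comes from the closed range theorem or from Brezzi's theorem \cite{Brezzi}, and an estimate for the error. Geometric error estimates are well known in that setting. We mention Nochetto and Pyo \cite{NP} for the Stokes system, Bacuta \cite{Bacuta} for Schur complements in Hilbert spaces, and the recent work of Farrell, Neilan, Parker and Scott \cite{FNPS}. Tan \cite{Tan} used the ALM itself in place of separation theorems, for general convex constraints. That approach starts from the minimizer, derives an asymptotic optimality system, and then reaches a multiplier through the closed range theorem \cite[Theorems 1.2 and 3.3]{Tan}.

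Our proof removes the existence part. The energy estimate does not need a saddle point, because it can compare two arbitrary multipliers. Read in this way and combined with surjectivity, it says that the multiplier update is a strict contraction. The fixed point then yields the saddle point, and the convergence of the ALM is the convergence of the fixed point iteration.

The ingredients are classical. The computation in Lemma \ref{lem:contraction} is the energy estimate of \cite{FG,ZZ}, and its combination with an inf-sup inequality is as in \cite{NP}. The two iteration operators that occur below can be found in \cite[Lemma 4.1]{FNPS}. Solving a coercive equation by making a gradient step contractive is the device of Lions and Stampacchia \cite{LS}; here it amounts to inverting the Schur complement by a Neumann series. We claim no new abstract theorem on the ALM. What we offer is an arrangement in which one estimate does all the work. It gives the following.

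\begin{enumerate}[(i)]
\item Under (A1)--(A4), problem (CSLQ) and its dual each have exactly one solution, their values agree, and the two solutions form a saddle point (Theorem \ref{th:dual}). This contains \cite[Theorem 3.1]{ZZ}.
\item Under (A1)--(A4), the controls and the multipliers of the ALM with penalty $\rho>0$ converge strongly whenever the steps lie in $(0,2\rho]$ and have infinite sum. The rate is geometric if the steps are bounded away from zero (Theorem \ref{th:alm}). This contains \cite[Theorem 4.1]{ZZ}.
\item Under (A1)--(A3) and feasibility alone, the controls still converge for such steps, and there is no duality gap (Theorem \ref{th:feasible}).
\end{enumerate}

Section \ref{sec2} lists the assumptions and solves the unconstrained subproblem. Section \ref{sec3} contains the contraction estimate and the duality theorem, and Section \ref{sec4} the convergence theorem. Section \ref{sec5} proves (iii) and is not needed for (i) or (ii). No result of \cite{ZZ} is used.

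\section{Preliminaries and assumptions}\label{sec2}

Write $\cU=L^2_{\mathbb{F}}(0,T;\R^m)$ for the Hilbert space of controls, with $\|u\|_{\cU}^2=\E\int_0^T|u(t)|^2\mathrm{d}t$. Write $\cY=L^2_{\mathcal{F}_T}(\Omega;\R^\ell)$ for the Hilbert space of square integrable $\mathcal{F}_T$-measurable random vectors, with $\|\xi\|^2=\E|\xi|^2$. We take $b\in\cY$, as is implicit in \cite{ZZ}. Let $J^0$ be the functional \eqref{cost} with $x=0$. The assumptions are those of \cite{ZZ}.

\begin{enumerate}
\item[(A1)] The processes $A,C$ (of size $n\times n$) and $B,D$ (of size $n\times m$) are progressively measurable and essentially bounded.
\item[(A2)] The processes $Q$ (of size $n\times n$) and $R$ (of size $m\times m$) are progressively measurable, and $G$ (of size $n\times n$) and $M$ are $\mathcal{F}_T$-measurable. All four are essentially bounded, and $Q,R,G$ are symmetric.
\item[(A3)] For some $\delta>0$, one has $J^0(v)\ge\delta\|v\|_{\cU}^2$ for all $v\in\cU$.
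\item[(A4)] The mapping $u\mapsto MX^{x,u}(T)$ sends $\cU$ onto $\cY$.
\end{enumerate}

Besides elementary Hilbert space theory (Riesz representation, adjoints, orthogonal projections), we use three textbook facts.

\begin{itemize}
\item \emph{Linear stochastic equations} \cite[Chapter 1, Section 6]{YZ}. Under (A1), equation \eqref{sys} has a unique solution, and $\E\sup_{t\le T}|X^{x,u}(t)|^2\le K(|x|^2+\|u\|_{\cU}^2)$ with $K$ independent of $(x,u)$.
\item \emph{The open mapping theorem} \cite{Brezis}. If $\Gamma$ is a bounded linear surjection between Banach spaces, there is $\kappa>0$ such that every $\mu$ in the target space has a preimage of norm at most $\kappa\|\mu\|$.
\item \emph{The Banach fixed point theorem} \cite{Brezis}. A mapping of a Banach space into itself with Lipschitz constant less than $1$ has exactly one fixed point.
\end{itemize}

Conditions (A1)--(A3) are in force from now on. Put
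\[
h(u)\triangleq MX^{x,u}(T)-b,\qquad \Gamma v\triangleq MX^{0,v}(T),\qquad U_{ad}\triangleq\{u\in\cU\mid h(u)=0\}.
\]
The process $X^{0,v}$ is linear in $v$, and $X^{x,u+v}=X^{x,u}+X^{0,v}$. By the first fact and (A2), the operator $\Gamma:\cU\to\cY$ is therefore bounded and linear, with $h(u+v)=h(u)+\Gamma v$. For the same reason $J^0$ is a bounded quadratic form and $J-J^0$ is a continuous affine functional.

Fix a penalty parameter $\rho>0$. The Lagrangian and the augmented Lagrangian on $\cU\times\cY$ are
\[
L(u,\lambda)\triangleq J(u)+\E\langle\lambda,h(u)\rangle,\qquad
L_\rho(u,\lambda)\triangleq L(u,\lambda)+\frac\rho2\|h(u)\|^2 .
\]
We measure controls by the quadratic part of $L_\rho$:
\begin{equation}\label{norm}
\|v\|_\rho^2\triangleq 2J^0(v)+\rho\|\Gamma v\|^2 .
\end{equation}
This quadratic form is bounded and, by (A3), coercive. So it comes from an inner product $(\cdot,\cdot)_\rho$ on $\cU$ whose norm is equivalent to $\|\cdot\|_{\cU}$. By (A3) again, there is $\theta>0$ with
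\begin{equation}\label{theta}
2J^0(v)\ge\theta\|v\|_\rho^2,\qquad\forall\ v\in\cU .
\end{equation}
Let $\Gamma^*:\cY\to\cU$ be the adjoint of $\Gamma$ \emph{for this inner product}, so that $(\Gamma^*\mu,v)_\rho=\E\langle\mu,\Gamma v\rangle$. By \eqref{norm}, the common norm of $\Gamma$ and $\Gamma^*$ is at most $\rho^{-1/2}$. Thus
\begin{equation}\label{upper}
\rho\|\Gamma^*\mu\|_\rho^2\le\|\mu\|^2,\qquad\forall\ \mu\in\cY .
\end{equation}

\begin{lemma}\label{lem:square}
Assume (A1)--(A3). There is $\hat u\in\cU$ such that, for each $\lambda\in\cY$, the control $u_\lambda\triangleq\hat u-\Gamma^*\lambda$ satisfies
\begin{equation}\label{square}
L_\rho(u,\lambda)=L_\rho(u_\lambda,\lambda)+\frac12\|u-u_\lambda\|_\rho^2,\qquad\forall\ u\in\cU .
\end{equation}
In particular, $u_\lambda$ is the only minimizer of $L_\rho(\cdot,\lambda)$.
\end{lemma}

\begin{proof}
The functional $L_\rho(u,0)-\frac12\|u\|_\rho^2$ is continuous and affine in $u$. By Riesz representation it equals $c-(\hat u,u)_\rho$ for some $c\in\R$ and $\hat u\in\cU$. Hence
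\[
L_\rho(u,\lambda)=\frac12\|u\|_\rho^2-(\hat u-\Gamma^*\lambda,u)_\rho+c+\E\langle\lambda,h(0)\rangle ,
\]
and \eqref{square} follows on completing the square.
\end{proof}

\section{Lagrangian duality}\label{sec3}

The quantity $\sup_{\lambda\in\cY}L(u,\lambda)$ equals $J(u)$ on $U_{ad}$ and $+\infty$ elsewhere, so the value of (CSLQ) is $\inf_u\sup_\lambda L(u,\lambda)$. The dual problem is
\begin{equation}\label{dual}
\text{maximize}\quad d(\lambda)\triangleq\inf_{u\in\cU}L(u,\lambda)\quad\text{over }\lambda\in\cY .
\end{equation}
We solve both problems by means of the multiplier update with step $r>0$,
\[
\Phi_r(\lambda)\triangleq\lambda+r\,h(u_\lambda),\qquad\lambda\in\cY .
\]
Whatever $r$ is, $\lambda$ is a fixed point of $\Phi_r$ exactly when $u_\lambda\in U_{ad}$.

\begin{lemma}\label{lem:contraction}
Assume (A1)--(A4). There is $\gamma>0$ such that, for all $r\in(0,2\rho]$,
\[
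\|\Phi_r(\lambda)-\Phi_r(\lambda')\|^2\le e^{-\gamma r}\|\lambda-\lambda'\|^2,\qquad\forall\ \lambda,\lambda'\in\cY .
\]
\end{lemma}

\begin{proof}
Put $\mu=\lambda-\lambda'$ and $v=\Gamma^*\mu$. Then $\Phi_r(\lambda)-\Phi_r(\lambda')=\mu-r\Gamma v$ and $\E\langle\mu,\Gamma v\rangle=\|v\|_\rho^2$. By \eqref{norm} and \eqref{theta},
\begin{equation}\label{energy}
\begin{aligned}
\|\mu-r\Gamma\Gamma^*\mu\|^2&=\|\mu\|^2-4rJ^0(v)-r(2\rho-r)\|\Gamma v\|^2\\
&\le\|\mu\|^2-2r\theta\|\Gamma^*\mu\|_\rho^2 .
\end{aligned}
\end{equation}
The mapping in (A4) is a translate of $\Gamma$, so $\Gamma$ is onto. The open mapping theorem gives $z\in\cU$ with $\Gamma z=\mu$ and $\|z\|_\rho\le\kappa\|\mu\|$, where $\kappa$ does not depend on $\mu$. Therefore
\[
\|\mu\|^2=(\Gamma^*\mu,z)_\rho\le\kappa\|\Gamma^*\mu\|_\rho\|\mu\|,
\]
and so $\|\Gamma^*\mu\|_\rho\ge\|\mu\|/\kappa$. With $\gamma=2\theta/\kappa^2$, the right side of \eqref{energy} is at most $(1-\gamma r)\|\mu\|^2\le e^{-\gamma r}\|\mu\|^2$.
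\end{proof}

\begin{theorem}\label{th:dual}
Assume (A1)--(A4). Then (CSLQ) has a unique optimal control $\bar u$, and:
\begin{enumerate}[(i)]
\item The primal and dual values are finite and equal:
\[
\sup_{\lambda\in\cY}\inf_{u\in\cU}L(u,\lambda)=\inf_{u\in\cU}\sup_{\lambda\in\cY}L(u,\lambda)=J(\bar u).
\]
\item Problem \eqref{dual} has a unique solution $\bar\lambda$, and
\[
L(\bar u,\lambda)\le L(\bar u,\bar\lambda)\le L(u,\bar\lambda),\qquad\forall\ u\in\cU,\ \lambda\in\cY .
\]
In particular, $\bar u$ minimizes $L(\cdot,\bar\lambda)$ over $\cU$. Moreover $\bar u=u_{\bar\lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:contraction}, $\Phi_\rho$ has a unique fixed point $\bar\lambda$. Define $\bar u=u_{\bar\lambda}$. Then $h(\bar u)=0$, and hence $h(u)=\Gamma(u-\bar u)$ for every $u$. Take $\lambda=\bar\lambda$ in \eqref{square} and subtract $\frac\rho2\|\Gamma(u-\bar u)\|^2$ from both sides. This leaves
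\begin{equation}\label{key}
L(u,\bar\lambda)=J(\bar u)+J^0(u-\bar u),\qquad\forall\ u\in\cU .
\end{equation}
For $u\in U_{ad}$ the left side is $J(u)$, so by (A3) $\bar u$ is the unique optimal control. Since $L(\bar u,\lambda)=J(\bar u)$ for every $\lambda$, identity \eqref{key} also gives the saddle point inequalities, together with
\[
d(\lambda)\le J(\bar u)=d(\bar\lambda),\qquad\forall\ \lambda\in\cY .
\]
Thus (i) holds and $\bar\lambda$ solves \eqref{dual}.

If $\lambda$ is any solution of \eqref{dual}, then $L_\rho(u,\lambda)\ge d(\lambda)=J(\bar u)=L_\rho(\bar u,\lambda)$ for all $u$. So $u_\lambda=\bar u\in U_{ad}$, which makes $\lambda$ a fixed point of $\Phi_\rho$. Hence $\lambda=\bar\lambda$.
\end{proof}

\section{Augmented Lagrangian method}\label{sec4}

The algorithm considered in \cite{ZZ} is the following.

\medskip
\noindent\textbf{ALM for (CSLQ).} Start from $\lambda^0\in\cY$ and positive steps $\{r^k\}_{k\ge0}$. For $k=0,1,2,\dots$:
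\begin{enumerate}[\quad Step 1.]
\item Take for $u^{k+1}$ the minimizer of $L_\rho(\cdot,\lambda^k)$ over $\cU$.
\item Set $\lambda^{k+1}=\lambda^k+r^k\big(MX^{x,u^{k+1}}(T)-b\big)$.
\end{enumerate}
In our notation, $u^{k+1}=u_{\lambda^k}$ and $\lambda^{k+1}=\Phi_{r^k}(\lambda^k)$.

\begin{theorem}\label{th:alm}
Assume (A1)--(A4). Let $\lambda^0\in\cY$ and $0<r^k\le2\rho$ for all $k$. With $\gamma$ from Lemma \ref{lem:contraction} and $(\bar u,\bar\lambda)$ from Theorem \ref{th:dual}, we have for all $k\ge0$
\begin{equation}\label{rate}
2\delta\rho\,\|u^{k+1}-\bar u\|_{\cU}^2\le\|\lambda^k-\bar\lambda\|^2\le\exp\Big(-\gamma\sum_{j=0}^{k-1}r^j\Big)\|\lambda^0-\bar\lambda\|^2 .
\end{equation}
Consequently, if $\sum_kr^k=\infty$, then $u^k\to\bar u$ strongly in $\cU$ and $\lambda^k\to\bar\lambda$ strongly in $\cY$. If $\inf_kr^k>0$, both sequences converge geometrically.
\end{theorem}

\begin{proof}
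Since $u_{\bar\lambda}=\bar u\in U_{ad}$, every $\Phi_{r^k}$ fixes $\bar\lambda$. Applying Lemma \ref{lem:contraction} $k$ times gives the second inequality. The first follows from $u^{k+1}-\bar u=-\Gamma^*(\lambda^k-\bar\lambda)$, estimate \eqref{upper} and the bound $2\delta\|v\|_{\cU}^2\le\|v\|_\rho^2$.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{ZZ} asserts that $u^k\to\bar u$ when $0<r^0\le r^k\le2\rho$. All such steps, including the endpoint $r^k=2\rho$, fall under the geometric case of Theorem \ref{th:alm}.
\end{remark}

\section{The role of condition (A4)}\label{sec5}

Surjectivity entered only once, after \eqref{energy}, to make the contraction strict. We now record what \eqref{energy} yields without it. The recursion for the controls turns out to be Landweber's iteration \cite{Landweber}, and the proof is the usual density argument for that method. For an analysis of the classical ALM that does not assume a multiplier, see also \cite{Tan}.

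\begin{theorem}\label{th:feasible}
Assume (A1)--(A3) and $U_{ad}\ne\emptyset$. Then (CSLQ) has a unique optimal control $\bar u$, and:
\begin{enumerate}[(i)]
\item If $\lambda^0\in\cY$, $0<r^k\le2\rho$ and $\sum_kr^k=\infty$, the controls $u^k$ of the ALM converge strongly to $\bar u$ in $\cU$.
\item $\sup_{\lambda\in\cY}d(\lambda)=J(\bar u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Orthogonality in $\cU$ refers to $(\cdot,\cdot)_\rho$. The set $U_{ad}$ is a translate of the closed subspace $\ker\Gamma$, and $J=L_\rho(\cdot,0)$ on it. By \eqref{square}, the orthogonal projection $\bar u$ of $\hat u$ onto $U_{ad}$ is the unique optimal control. It satisfies
\[
\hat u-\bar u\in N\triangleq(\ker\Gamma)^\perp=\overline{\Gamma^*\cY}.
\]

(i) Put $v^k=u^{k+1}-\bar u=\hat u-\bar u-\Gamma^*\lambda^k\in N$. Since $h(u^{k+1})=\Gamma v^k$, Step 2 gives $v^k=P_kv^0$, where
\[
P_0=I,\qquad P_{k+1}=(I-r^k\Gamma^*\Gamma)P_k .
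\]
Each factor has norm at most $1$. Indeed, for $r\in(0,2\rho]$, estimate \eqref{upper} gives
\[
\|v-r\Gamma^*\Gamma v\|_\rho^2\le\|v\|_\rho^2-r\Big(2-\frac r\rho\Big)\|\Gamma v\|^2\le\|v\|_\rho^2 .
\]
Given $\mu^0\in\cY$, define $\mu^{k+1}=\mu^k-r^k\Gamma\Gamma^*\mu^k$, so that $\Gamma^*\mu^k=P_k\Gamma^*\mu^0$. Summing \eqref{energy} along this sequence, we find
\[
2\theta\sum_{k=0}^\infty r^k\|P_k\Gamma^*\mu^0\|_\rho^2\le\|\mu^0\|^2 .
\]
The norms in this sum are nonincreasing and $\sum_kr^k=\infty$, so $P_k\Gamma^*\mu^0\to0$. Hence
\[
\limsup_{k\to\infty}\|P_kv^0\|_\rho\le\|v^0-\Gamma^*\mu^0\|_\rho,\qquad\forall\ \mu^0\in\cY .
\]
The right side can be made arbitrarily small because $v^0\in N$. Thus $v^k\to0$.

(ii) Let $\lambda\in\cY$ and $w=h(u_\lambda)$. For $u=u_\lambda+v$ we have $h(u)=w+\Gamma v$, and \eqref{square} gives
\[
L(u,\lambda+\rho w)=L_\rho(u,\lambda)+\frac\rho2\|w\|^2-\frac\rho2\|\Gamma v\|^2
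=L_\rho(u_\lambda,\lambda)+\frac\rho2\|w\|^2+J^0(v).
\]
The minimum over $u$ is attained at $v=0$. Comparing it with the value at $u=\bar u$, we get
\[
J(\bar u)-d(\lambda+\rho w)=J^0(\bar u-u_\lambda).
\]
By (i), the right side tends to $0$ along the multipliers $\lambda=\lambda^k$ of the ALM with $r^k\equiv\rho$. Since $d(\cdot)\le L(\bar u,\cdot)=J(\bar u)$, assertion (ii) follows.
\end{proof}

\begin{remark}
Theorem \ref{th:feasible} does not assert that the dual value is attained, that the multipliers converge, or that there is a rate. Those conclusions are proved here only under (A4).
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bacuta} C. Bacuta, A unified approach for Uzawa algorithms, \emph{SIAM J. Numer. Anal.} 44 (2006), 2633--2649.

\bibitem{BSX} X. Bi, J. Sun and J. Xiong, Optimal control for controllable stochastic linear systems, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020); arXiv:1906.03603.

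\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, New York, 2011.

\bibitem{Brezzi} F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, \emph{RAIRO Anal. Num\'er.} 8 (1974), 129--151.

\bibitem{FNPS} P. E. Farrell, M. Neilan, C. Parker and L. R. Scott, On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems, arXiv:2605.27069, 2026.

\bibitem{FG} M. Fortin and R. Glowinski, \emph{Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems}, North-Holland, Amsterdam, 1983.

\bibitem{Hestenes} M. R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4 (1969), 303--320.

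\bibitem{Landweber} L. Landweber, An iteration formula for Fredholm integral equations of the first kind, \emph{Amer. J. Math.} 73 (1951), 615--624.

\bibitem{LS} J.-L. Lions and G. Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.

\bibitem{NP} R. H. Nochetto and J.-H. Pyo, Optimal relaxation parameter for the Uzawa method, \emph{Numer. Math.} 98 (2004), 695--702.

\bibitem{Powell} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in \emph{Optimization} (R. Fletcher, ed.), Academic Press, London, 1969, 283--298.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.

\bibitem{Tan} Z. Tan, On Lagrange multipliers of constrained optimization in Hilbert spaces, arXiv:2306.03261, 2023.

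\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\bibitem{ZZ} H. Zhang and X. Zhang, Lagrangian dual method for solving stochastic linear quadratic optimal control problems with terminal state constraints, arXiv:2301.08392, 2023.

\end{thebibliography}

\end{document}
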